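\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rad}{\mathcal{R}_{\rm ad}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\law}{\operatorname{law}}

\begin{document}

\title[HJB for Control Problems with Uncertainty and BV Dynamics]{Hamilton-Jacobi-Bellman Equation for Control Problems with Uncertain Initial State and BV Dynamics of Bounded Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

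\begin{abstract}
We study average optimal control problems whose dynamics is measurable in time, has bounded divergence, and is only of bounded variation in the state. On the random initial states that have a bounded density, we prove that the value function is the unique lower semi-continuous solution of the Hamilton-Jacobi-Bellman (HJB) equation in $L^2$. Solutions are defined by Fr\'echet subgradients relative to sets of bounded density; the equation is imposed at almost every time and a finite speed inequality at every time. For a class of Hamiltonians that includes the nonconvex ones of differential games, and for dynamics of bounded divergence with no assumption on the other derivatives, the comparison principle is equivalent to uniqueness of bounded solutions of the controlled continuity equation. For continuous $W^{1,p}$ dynamics of bounded divergence, $p>n$, all solutions on the whole of $L^2$ agree at the states with a density, whereas the deterministic HJB equation can have several solutions.
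\end{abstract}

\maketitle

\section{Introduction}

This work shows that uncertainty in the initial state makes dynamic programming well posed for dynamics that are too rough for the deterministic theory. Given a probability space $(\Omega,\mu)$, an uncertain parameter $\theta(\omega)$ and an uncertain initial state $\varphi\in X:=L^2(\mu,\Omega;\R^n)$, we consider the problem
\[
(P)_{s,\varphi}\qquad
\begin{aligned}
&\min_u\ \cJ(x(T)),\qquad \cJ(\psi):=\int_\Omega g(\psi(\omega),\omega)\,d\mu(\omega),\\
&\text{s.t.}\quad
\begin{cases}
\dot x(t,\omega)=f(t,x(t,\omega),u(t),\theta(\omega)),& \text{a.e. } t\in[s,T],\\
x(s,\omega)=\varphi(\omega),\\
u(t)\in U(t),& \text{a.e. } t\in[s,T].
\end{cases}
\end{aligned}
\]
One control acts on all the realizations. Such problems are called \emph{average}, \emph{Riemann-Stieltjes} or \emph{ensemble} control problems \cite{Ross,BK,Sc}. Aronna, Palladino and Sierra \cite{APS} study the value function $V(s,\varphi)$, for $f$ Lipschitz in $x$, through the HJB equation
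\begin{equation}\label{HJB}
\begin{gathered}
V_t+H(t,\varphi,V_\varphi)=0,\qquad V(T,\cdot)=\cJ,\\
H(t,\varphi,p):=\min_{u\in U(t)}\big\langle p,f(t,\varphi(\cdot),u,\theta(\cdot))\big\rangle .
\end{gathered}
\end{equation}

The usual uniqueness theory for such equations rests on a Lipschitz condition in the state, or on a one-sided or Osgood variant of it. This is so for lower semi-continuous (l.s.c.) solutions \cite{BJ,Fr,FPR}, in Hilbert spaces \cite{CrL}, and for games with a random initial state \cite{CQ}; see \cite{Be} for a recent account on spaces of measures. For a single vector field the situation is different. DiPerna and Lions \cite{DL} and Ambrosio \cite{Am} showed that Sobolev or BV regularity, together with a bound on the divergence, determines a unique flow up to a null set of initial points. This does not carry over to the deterministic HJB equation, because the controller can steer the state into the null set (Example \ref{ex:det}). Our starting point is that a common control cannot do this to a state that has a density.

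The main results are the following. In (A)--(C) the dynamics is measurable in time, has bounded divergence, and is the sum of a Lipschitz field and a rough part; see {\bf (H)} below. Densities are understood conditionally on the parameter, and controls are relaxed.
\begin{itemize}
\item[(A)] If the rough part is in $L^2\cap BV$, then $V$ is the unique l.s.c. solution of \eqref{HJB} on the states of bounded density (Theorem \ref{thm:lsc}). The cost may take the value $+\infty$. The comparison principle, and existence for continuous costs, hold for a class of Hamiltonians which includes the nonconvex ones of Isaacs type (Theorems \ref{thm:comp} and \ref{thm:exist}).
\item[(B)] If the rough part is merely in $L^2$, the comparison principle for this class is \emph{equivalent} to uniqueness of bounded solutions of the continuity equation for every relaxed control (Theorem \ref{thm:iff}). Thus the nonlinear theory holds exactly as far as the linear one. In particular, it fails for some fields that are H\"older continuous of every order less than one.
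\item[(C)] If the rough part is in $C_0$ with gradient in $L^p$, $p>n$, the equation can be posed on the whole of $X$, and each l.s.c. solution equals $V$ at every state with a density (Theorem \ref{thm:whole}).
\item[(D)] If there is no rough part, $V$ is the unique l.s.c. solution on the whole of $X$ (Theorem \ref{thm:whole}). This needs none of the conditions of \cite{APS} on the measure, on the regularity in $\omega$ or on horizontal normals.
\end{itemize}
We know of no earlier uniqueness or comparison theorem for Bellman or Isaacs equations with general Sobolev or BV dynamics. For instance, (A) applies to stirring a fluid in a bounded domain under a bound on the $H^1$ norm of the velocity, a problem of the kind studied in \cite{LTD}.

Our solutions are defined through Fr\'echet subgradients. They satisfy the equation at almost every time and a finite speed inequality at every time (Definition \ref{def:sol}). The latter takes the place of the absolute continuity of the epigraph required in \cite{FPR}. Other approaches to discontinuous time dependence use nonsmooth test functions \cite{Is} or assume one-sided limits in time \cite{BV,BB}. Proximal subgradients cannot be used here. Example \ref{ex:prox} shows that the uniqueness statement of \cite[Theorem 4.13]{APS}, as formulated in the arXiv version, fails even for $f=0$, so that (D) also serves as a corrected form of it.

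The sets of bounded density have empty interior in $X$ and are not compact, and the Hamiltonian is not Lipschitz on them, so the usual doubling of variables does not apply. We first obtain approximate trajectories from a mean value inequality in the spirit of \cite{CL,CLR}, in which a function of Zahorski removes the exceptional times. We then build such trajectories for a subsolution and a supersolution together, keeping their \emph{controls} close instead of their states. This use of the extremal shift of Krasovskii and Subbotin \cite{KS} goes back to Kryazhimskii's work on games with continuous, non-Lipschitz dynamics \cite{Kr}. Finally, both trajectories converge strongly to the same limit. This step follows Ambrosio's use of measures on paths \cite{Am} and the convergence criterion of Gy\"ongy and Krylov \cite{GK}.

The paper is organized as follows. Section \ref{sec:traj} treats compactness of trajectories and the Dynamic Programming Principle. Section \ref{sec:inv} contains the invariance principle, and Section \ref{sec:HJB} the main theorems. Section \ref{sec:ex} gives the two counterexamples. The appendix states the results quoted from the literature and proves a coupling lemma.

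\subsection{Notations, basic assumptions and definitions}

Let $\Omega$ be a Polish space and $\mu$ a Borel probability measure. The norm and scalar product of $X$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The parameter is a Borel map $\theta:\Omega\to\Theta:=[0,1]$ with law $\pi$. No continuity in the parameter is assumed. Since every Polish space admits a Borel injection into $[0,1]$, arbitrary parameter spaces are covered. Put $\lambda:=\mathcal L^n\otimes\pi$ and
\[
X_\Lambda:=\{\varphi\in X:\law(\varphi,\theta)\le\Lambda\lambda\},\qquad
X_{\rm b}:=\bigcup_{0<\Lambda<\infty}X_\Lambda,\qquad X_\infty:=X .
\]
Each $X_\Lambda$ is closed. The following hypotheses are referred to as {\bf (H)}.
\begin{itemize}
\item[(i)] $\bU$ is a compact metric space, and $U:[0,T]\leadsto\bU$ is measurable with nonempty closed values.
\item[(ii)] $f=f_0+f_1$, where $f_0(t,x,u,\theta)$ is Borel, continuous in $u$, Lipschitz in $x$ with constant $c$, and $|f_0|\le c(1+|x|)$.
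\item[(iii)] The map $(t,u)\mapsto f_1(t,\cdot,u,\cdot)\in Y:=L^2(\lambda;\R^n)$ is bounded, measurable in $t$ and continuous in $u$.
\item[(iv)] For all $(t,u)$ and $\pi$-a.e. $\theta$, $|\dv_xf(t,\cdot,u,\theta)|\le\kappa$ in the sense of distributions.
\item[(v)] $X_{\rm b}\ne\emptyset$.
\end{itemize}
Our main regularity condition is
\begin{itemize}
\item[{\bf (BV)}] There is $\bar c\in L^1(0,T)$ such that $|D_xf_1(t,\cdot,u,\theta)|(\R^n)\le\bar c(t)$ for all $(t,u)$ and $\pi$-a.e. $\theta$.
\end{itemize}
In the stirring problem, $\bU$ is the unit ball of the divergence-free fields in $H^1_0(O;\R^n)$, $O$ bounded, with the $L^2$ distance, and $f(t,x,u,\theta)=u(x)$.

Let $\cP$ be the compact convex set of probability measures on $\bU$, and write $m(\zeta):=\int\zeta\,dm$. A \emph{relaxed control} is a measurable map $\nu:[0,T]\to\cP$. The set $\cR$ of relaxed controls is compact and metrizable in the weak$^*$ topology of $L^1(0,T;C(\bU))^*$. The subset $\Rad:=\{\nu:\nu_t(U(t))=1\text{ a.e.}\}$ is closed, and ordinary controls are dense in it \cite{Wa}. For $\Phi\in L^1(0,T;C(\bU;X))$, approximation by finite sums of products shows that
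\begin{equation}\label{relax}
\nu^k\to\nu\quad\Longrightarrow\quad
\sup_t\Big\|\int_0^t\!\!\int_\bU\Phi(\tau,u)\,d(\nu^k_\tau-\nu_\tau)(u)\,d\tau\Big\|\to0 .
\end{equation}
For $\varphi\in X_{\rm b}$ we set $F(t,\varphi,u):=f(t,\varphi(\cdot),u,\theta(\cdot))\in X$, which does not depend on the representative of $f_1$, and $F(t,\varphi,m):=\int F(t,\varphi,u)\,dm(u)$. We denote by $b^\nu(t,x,\theta)$ a Borel representative of $\int f(t,x,u,\theta)\,d\nu_t(u)$, and by $b_1^\nu$ the part that comes from $f_1$.

A \emph{bounded solution} of the continuity equation
\begin{equation}\label{CE}
\partial_t\rho+\dv_x(b^\nu\rho)=0
\end{equation}
on a compact interval $J\subset[0,T]$ is a narrowly continuous distributional solution $(\rho_t)_{t\in J}$ made of nonnegative measures on $\R^n\times\Theta$, with the following bounds: for some constant $C$ and all $t$, one has $\rho_t\le C\lambda$, the $\Theta$-marginal of $\rho_t$ is at most $C\pi$, and $\int|x|^2d\rho_t\le C$. We consider the properties
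\begin{itemize}
\item[{\bf (U$_\pm$)}] For every $\nu\in\cR$ and every $J$, two bounded solutions of \eqref{CE} coincide if they agree at the left endpoint of $J$ (for {\bf (U$_+$)}), or at the right endpoint (for {\bf (U$_-$)}).
\end{itemize}
We write {\bf (U)} when both hold. Condition {\bf (BV)} implies {\bf (U)}, by Proposition \ref{prop:flow}.

Unless otherwise stated, the cost is any functional $\cJ:X_{\rm b}\to(-\infty,+\infty]$ that is l.s.c. on each $X_\Lambda$, $\Lambda<\infty$. By Fatou's Lemma this includes the integral of a normal integrand $g(x,\omega)\ge a(\omega)-C|x|^2$ with $a\in L^1(\mu)$.

\section{Trajectories and the Dynamic Programming Principle}\label{sec:traj}

\subsection{Compactness of approximate trajectories}

This subsection, Section \ref{sec:inv} and Theorem \ref{thm:comp} use only {\bf (H)}(i)--(iii). In order to cover Theorem \ref{thm:whole} as well, we write them for two settings:
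\begin{itemize}
\item[(a)] $\Lambda<\infty$ and $Y=L^2(\lambda;\R^n)$;
\item[(b)] $\Lambda=\infty$, and {\bf (H)}(iii) is assumed with $Y=L^2(\pi;C_0(\R^n;\R^n))$. Then $F$ is defined on all of $X$, and $b^\nu$ is taken continuous in $x$.
\end{itemize}
A random pair $(\xi,\vartheta)$ in $\R^n\times\Theta$, on any probability space, is \emph{of class $\Lambda$} if $\xi\in L^2$, $\law\vartheta=\pi$ and, in setting (a), $\law(\xi,\vartheta)\le\Lambda\lambda$. For such a pair and $b\in Y$,
\begin{equation}\label{Y}
\|b(\xi,\vartheta)\|_{L^2}\le C_\Lambda\|b\|_Y,
\end{equation}
with $C_\Lambda=\Lambda^{1/2}$ in (a) and $C_\Lambda=1$ in (b). We fix a dense sequence $(a_i)$ in $Y$ of bounded Lipschitz functions of $(x,\theta)$.

\begin{lemma}\label{lem:F}
There are constants $C,c_j$ and uniformly bounded measurable functions $e_j\ge0$, with $e_j(t)\to0$ for every $t$, such that for all $\varphi,\psi\in X_\Lambda$, $m\in\cP$ and $j\ge1$,
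\begin{equation}\label{F}
\begin{gathered}
\|F(t,\varphi,m)\|\le C(1+\|\varphi\|),\\
\|F(t,\varphi,m)-F(t,\psi,m)\|\le c_j\|\varphi-\psi\|+e_j(t).
\end{gathered}
\end{equation}
The same estimates hold for pairs of class $\Lambda$ with a common $\vartheta$.
\end{lemma}

\begin{proof}
Put $e_j(t):=2C_\Lambda\max_u\min_{i\le j}\|f_1(t,\cdot,u,\cdot)-a_i\|_Y$. It tends to zero because $f_1(t,\cdot,\bU,\cdot)$ is compact in $Y$. Now use \eqref{Y}, with $c_j:=c+\max_{i\le j}\operatorname{Lip}a_i$.
\end{proof}

A \emph{trajectory} of $\nu$ in $X_\Lambda$ is a continuous curve $x:J\to X_\Lambda$ such that $x(t)-x(s)=\int_s^tF(\tau,x(\tau),\nu_\tau)\,d\tau$ for $s,t\in J$. A \emph{process of class $\Lambda$} for $\nu$ is a random pair $(\gamma,\vartheta)$ in $C(J;\R^n)\times\Theta$, on any probability space, such that each $(\gamma(t),\vartheta)$ is of class $\Lambda$, $\sup_t\E|\gamma(t)|^2<\infty$, and $\gamma$ is almost surely an integral curve of $b^\nu(\cdot,\cdot,\vartheta)$. By Fubini's Theorem, trajectories are the same as processes defined on $\Omega$ with $\vartheta=\theta$.

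\begin{definition}
A state $\varphi\in X_\Lambda$ is \emph{forward regular} if, for every $\nu\in\cR$ and every interval $J$ with left endpoint $s$, two processes $(\gamma^1,\vartheta)$ and $(\gamma^2,\vartheta)$ of class $\Lambda$ coincide whenever $\gamma^1(s)=\gamma^2(s)$ and $\law(\gamma^1(s),\vartheta)=\law(\varphi,\theta)$. \emph{Backward regular} states are defined with the right endpoint.
\end{definition}

Each forward statement below has a backward version, obtained by replacing $f(t,\cdot)$ with $-f(T-t,\cdot)$.

\begin{theorem}[Compactness]\label{thm:compact}
Let $\varphi\in X_\Lambda$ be forward regular, let $s$ be the left endpoint of $J$, and let $\nu^k\to\nu$. Let $y^k:J\to X_\Lambda$ be bounded measurable curves such that
\begin{equation}\label{approx}
\sup_{t\in J}\|y^k(t)-x^k(t)\|\to0,\qquad x^k(t):=\varphi+\int_s^tF(\tau,y^k(\tau),\nu^k_\tau)\,d\tau .
\end{equation}
Then $\nu$ has a unique trajectory $x$ in $X_\Lambda$ with $x(s)=\varphi$, and $y^k\to x$ in $X$, uniformly on $J$.
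\end{theorem}

\begin{proof}
By \eqref{F} and Gr\"onwall's Lemma, the $y^k$ are uniformly bounded. Hence $x^k$ is bounded in $L^2(\Omega;H^1(J;\R^n))$, and its laws on $C(J;\R^n)$ are tight.

\emph{Step 1: every subsequential limit in law $(\gamma,\vartheta)$ of $(x^k,\theta)$ is a process of class $\Lambda$ for $\nu$.} This step does not use the regularity of $\varphi$. By \eqref{approx}, $(y^k(t),\theta)$ converges in law to $(\gamma(t),\vartheta)$, so the bounds on densities and second moments pass to the limit.

Let $\chi_R(x)$ be a smooth cut-off equal to $1$ for $|x|\le R$. Then $\chi_Rf_0+f_1\in L^1(J;C(\bU;Y))$. Finite sums $\Phi=\sum_i\alpha_i(t,u)a_i(x,\theta)$ with continuous $\alpha_i$ are dense in this space. Along variables bounded in $L^2$, the $L^1$ norm of $(1-\chi_R)f_0$ is $O(1/R)$. Given $\eps>0$, we can therefore use \eqref{Y} to choose such a $\Phi$ with
\[
\int_J\sup_u\E\big|(f-\Phi)(\tau,\gamma(\tau),u,\vartheta)\big|\,d\tau\le\eps,
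\]
and with the same bound for every $(y^k,\theta)$ in place of $(\gamma,\vartheta)$. For fixed $t$, the functional
\[
A(\gamma,\vartheta,\nu):=1\wedge\Big|\gamma(t)-\gamma(s)-\int_s^t\!\!\int_\bU\Phi(\tau,\gamma(\tau),u,\vartheta)\,d\nu_\tau(u)\,d\tau\Big|
\]
is continuous on $C(J;\R^n)\times\Theta\times\cR$. Since $\Phi$ is Lipschitz in $x$, \eqref{approx} gives $\limsup_k\E A(x^k,\theta,\nu^k)\le\eps$. Consequently
\[
\E\Big[1\wedge\Big|\gamma(t)-\gamma(s)-\int_s^tb^\nu(\tau,\gamma(\tau),\vartheta)\,d\tau\Big|\Big]\le2\eps .
\]
As $\eps$ and $t$ are arbitrary, the claim follows.

\emph{Step 2: convergence in probability.} Let $k_i,l_i\to\infty$. Any subsequential limit in law $(\gamma^1,\gamma^2,\vartheta)$ of $(x^{k_i},x^{l_i},\theta)$ has $\gamma^1=\gamma^2$, by Step 1 and the regularity of $\varphi$. Thus $x^k$ is a Cauchy sequence in probability in $C(J;\R^n)$. By Step 1 its limit $x$ is a trajectory, and it is unique by regularity.

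\emph{Step 3: convergence in $X$.} For each $\tau$, $y^k(\tau)\to x(\tau)$ in probability, and
\begin{multline*}
\sup_u\|f_1(\tau,y^k(\tau),u,\theta)-f_1(\tau,x(\tau),u,\theta)\|\\
\le e_j(\tau)+\max_{i\le j}\|a_i(y^k(\tau),\theta)-a_i(x(\tau),\theta)\| .
\end{multline*}
Letting $k\to\infty$ and then $j\to\infty$, we see that the left side tends to zero, boundedly in $\tau$. Together with \eqref{approx}, and \eqref{relax} applied to $F(\tau,x(\tau),u)$, this gives
\[
\|y^k(t)-x(t)\|\le o(1)+c\int_s^t\|y^k(\tau)-x(\tau)\|\,d\tau
\]
uniformly in $t$. Gr\"onwall's Lemma concludes the proof.
\end{proof}

\subsection{Existence of optimal controls and lower semi-continuity}

\begin{proposition}\label{prop:flow}
Assume {\bf (H)} and let $\Lambda<\infty$.
\begin{itemize}
\item[i)] {\bf (BV)} implies {\bf (U)}.
\item[ii)] Under {\bf (U$_+$)}, respectively {\bf (U$_-$)}, every $\varphi\in X_\Lambda$ is forward, respectively backward, regular.
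\item[iii)] For $\varphi\in X_\Lambda$, $s\in[0,T]$ and $\nu\in\cR$, there is a process on $[s,T]$ with $\law(\gamma(s),\vartheta)=\law(\varphi,\theta)$ and $\law(\gamma(t),\vartheta)\le\Lambda e^{\kappa(t-s)}\lambda$.
\item[iv)] Under {\bf (U)}, $\nu$ has a unique trajectory $x_{s,\varphi,\nu}$ on $[0,T]$ that passes through $(s,\varphi)$ and stays in some $X_{\Lambda'}$, $\Lambda'<\infty$. It satisfies $x_{s,\varphi,\nu}(t)\in X_{\Lambda e^{\kappa|t-s|}}$.
\end{itemize}
\end{proposition}

\begin{proof}
The bounds in {\bf (H)}(iv) and {\bf (BV)} amount to families of linear inequalities, so averaging in $u$ preserves them.

i) For $\pi$-a.e. $\theta$, the field $b^\nu(\cdot,\cdot,\theta)$ satisfies the hypotheses of Theorem \ref{thm:Am}; for the growth condition, note that $|b^\nu_1|\le1+|b^\nu_1|^2$. Test \eqref{CE} with products of a function of $\theta$ and a function of $(t,x)$ from a countable dense family. It follows that, for $\pi$-a.e. $\theta$, the density of a bounded solution solves the continuity equation of that field in the class $L^\infty(J;L^1\cap L^\infty)$, with the corresponding data at the endpoints. Theorem \ref{thm:Am} applies in both directions of time.

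ii) Suppose that two processes agree at time $s$ but not at time $t$. There are disjoint balls $B_1,B_2$ such that the event $A:=\{\gamma^1(t)\in B_1,\ \gamma^2(t)\in B_2\}$ has positive probability. The measures $\rho^i_\tau:=\mathbb P(A\cap\{(\gamma^i(\tau),\vartheta)\in\cdot\,\})$, $i=1,2$, are bounded solutions of \eqref{CE}. They agree at $s$ and differ at $t$, a contradiction.

iii), iv) Let $b_\eps$ be the mollification of $b^\nu$ in $x$. For $\pi$-a.e. $\theta$ it is smooth in $x$, has a Lipschitz constant integrable in time, and satisfies $|\dv b_\eps|\le\kappa$. Let $y^\eps(\cdot,\omega)$ be the integral curve of $b_\eps(\cdot,\cdot,\theta(\omega))$ through $(s,\varphi(\omega))$. By Gr\"onwall's Lemma, $y^\eps$ is a bounded curve in $X$. By Liouville's formula, $y^\eps(t)\in X_{\Lambda e^{\kappa|t-s|}}$. Mollification changes the Lipschitz part by $O(\eps)$ uniformly, and $b_1^\nu$ by $o(1)$ in $L^1(0,T;Y)$. Hence \eqref{approx} holds in $X_{\Lambda e^{\kappa T}}$ with $\nu^k=\nu$. Tightness and Step 1 of the previous proof give iii). Theorem \ref{thm:compact}, in both directions of time, gives iv).
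\end{proof}

Under {\bf (H)} and {\bf (U)} we define
\begin{equation}\label{V}
V(s,\varphi):=\inf_{\nu\in\Rad}\cJ(x_{s,\varphi,\nu}(T)),\qquad (s,\varphi)\in[0,T]\times X_{\rm b}.
\end{equation}

\begin{theorem}[Dynamic Programming Principle]\label{thm:DPP}
Assume {\bf (H)} and {\bf (U)}, and let $\Lambda<\infty$. The map $(s,\varphi,\nu)\mapsto x_{s,\varphi,\nu}$ is continuous from $[0,T]\times X_\Lambda\times\cR$ to $C([0,T];X)$. The infimum in \eqref{V} is attained, and $V$ is l.s.c. on $[0,T]\times X_\Lambda$. Moreover, $V$ is nondecreasing along the trajectories of controls in $\Rad$, and constant along optimal ones.
\end{theorem}

\begin{proof}
Let $(s_k,\varphi_k,\nu^k)\to(s,\varphi,\nu)$. The corresponding trajectories lie in $X_{\Lambda e^{\kappa T}}$ and are uniformly Lipschitz, so their values at time $s$ tend to $\varphi$. They therefore satisfy \eqref{approx} on both sides of $s$, and Theorem \ref{thm:compact} gives the continuity. Attainment and lower semi-continuity follow from the compactness of $\Rad$. The last assertion follows by concatenating controls, since trajectories are unique.
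\end{proof}

\begin{remark}
If $\cJ$ is continuous on each $X_\Lambda$, then $V$ is also the infimum over ordinary controls, by density. If the sets $F(t,\varphi,U(t))$ are convex, as in \cite{APS}, Filippov's Lemma shows that relaxation adds no trajectories.
\end{remark}

\section{Invariance Principles}\label{sec:inv}

Let $J=[T_0,T_1]\subset[0,T]$. An l.s.c. function $W$ with values in $(-\infty,+\infty]$, given on a closed subset of $J\times X_\Lambda$, is always extended to $\R\times X$ as follows. It is set equal to $+\infty$ on the rest of $J\times X$, to $W(T_0,\cdot)$ for $t<T_0$, and to $W(T_1,\cdot)$ for $t>T_1$. We write $\partial W$ for the Fr\'echet subdifferential of this extension. Thus $(q,p)\in\partial W(t,\varphi)$ means that $W(t,\varphi)<\infty$ and
\[
W(t',\varphi')\ge W(t,\varphi)+q(t'-t)+\langle p,\varphi'-\varphi\rangle-o(|t'-t|+\|\varphi'-\varphi\|).
\]

\begin{definition}\label{def:sol}
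Let $\mathcal H(t,\varphi,p)$ be a Hamiltonian. For a constant $M\ge0$ and a null set $N\subset J$, consider the conditions
\begin{align}
q&\le M(1+\|\varphi\|)\|p\|,&&\text{and}\quad q+\mathcal H(t,\varphi,p)\le0\ \text{ if } t\notin N;\label{super}\\
-q&\le M(1+\|\varphi\|)\|p\|,&&\text{and}\quad q+\mathcal H(t,\varphi,p)\ge0\ \text{ if } t\notin N.\label{sub}
\end{align}
An l.s.c. function $W$ is a \emph{supersolution} if, for some $M$ and $N$, \eqref{super} holds for all $t\in J$, $\varphi\in X$ and $(q,p)\in\partial W(t,\varphi)$. It is a \emph{backward supersolution} if the same is true of \eqref{sub}. An upper semi-continuous function $Z$ with values in $[-\infty,+\infty)$ is a \emph{subsolution} if, for some $M$ and $N$, \eqref{sub} holds for all $(q,p)\in-\partial(-Z)(t,\varphi)$.
\end{definition}

All our Hamiltonians satisfy $|\mathcal H|\le C(1+\|\varphi\|)\|p\|$. The first inequalities, which express finite speed, thus matter only for $t\in N$. At the endpoints of $J$ they act as boundary conditions. Our Hamiltonians are also positively homogeneous in $p$, so $e^W$ is a supersolution whenever $W$ is. We may therefore assume $W\ge0$.

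Let $S:J\leadsto\cP$ be measurable with nonempty closed convex values, and put
\[
H^S(t,\varphi,p):=\min_{m\in S(t)}\langle p,F(t,\varphi,m)\rangle .
\]

\begin{lemma}[Mean value inequality]\label{lem:mv}
Let $W\ge0$ be a supersolution for $H^S$ on $J\times X_\Lambda$. Let $[t_0,t_1]\subset J$, $h:=t_1-t_0>0$, $W(t_0,\varphi_0)<\infty$, $v:=C(1+\|\varphi_0\|)$ and $j\ge1$. Then there are $\varphi_1\in X_\Lambda$ and a measurable selection $\nu$ of $S$ such that
\begin{equation}\label{step}
\begin{gathered}
W(t_1,\varphi_1)\le W(t_0,\varphi_0)+2h^2,\\
\Big\|\varphi_1-\varphi_0-\int_{t_0}^{t_1}F(\tau,\varphi_0,\nu_\tau)\,d\tau\Big\|\le e^{c_jh}\Big((4+c_jv)h^2+\int_{t_0}^{t_1}e_j\Big).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a test function.} For $t\in[t_0,t_1]$, let $R(t)$ be the closure of the set of points $\varphi_0+\int_{t_0}^tF(\tau,\varphi_0,\nu_\tau)\,d\tau$, where $\nu$ is a measurable selection of $S$. These sets are convex, lie in one compact set by \eqref{relax}, and are $v$-Lipschitz in $t$ for the Hausdorff distance. Put $\sigma(\tau,z):=\max_{m\in S(\tau)}\langle z,F(\tau,\varphi_0,m)\rangle$, which is $v$-Lipschitz in $z$. By measurable selection,
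\[
d(t,\varphi):=\operatorname{dist}(\varphi,R(t))=\max_{\|z\|\le1}\Big[\langle z,\varphi-\varphi_0\rangle-\int_{t_0}^t\sigma(\tau,z)\,d\tau\Big].
\]
Where $d>0$, the maximum is attained at the unit vector $z(t,\varphi)$ that points from the nearest point of $R(t)$ to $\varphi$. This vector depends continuously on $(t,\varphi)$.

Since $X$ is separable, we can enlarge $N$ so that each $t\in(t_0,t_1)\setminus N$ is a Lebesgue point of $e_j$ and of $\sigma(\cdot,z)$ for all $z$. The increment $d(t',\varphi')-d(t,\varphi)$ lies between the values of $\langle z,\varphi'-\varphi\rangle-\int_t^{t'}\sigma(\tau,z)\,d\tau$ at $z=z(t,\varphi)$ and at $z=z(t',\varphi')$. Hence, at such times and where $d>0$, the function $d$ is Fr\'echet differentiable, with $\nabla d=z(t,\varphi)$ and $\partial_td=-\sigma(t,\nabla d)$.

Let $\delta:=h^2$, $W_0:=W(t_0,\varphi_0)$ and $K:=(W_0+2\delta)/\delta$. Take $\beta\in C^1(\R)$ with $0\le\beta'\le1$, $\beta=0$ on $(-\infty,\delta]$ and $\beta(r)\ge r-2\delta$. Define
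\[
\Delta(t,\varphi):=e^{-c_j(t-t_0)}d(t,\varphi)-\int_{t_0}^t(c_jvh+e_j(\tau))\,d\tau,\qquad \Psi:=K\beta(\Delta),
\]
and extend both functions constantly in time outside $[t_0,t_1]$. Note that $\Psi$ vanishes near $\{d=0\}$. Since $\|\varphi-\varphi_0\|\le d+vh$, for $\varphi\in X_\Lambda$ and $m\in S(t)$ the estimate \eqref{F} gives
\[
\langle\nabla d,F(t,\varphi,m)\rangle\le\sigma(t,\nabla d)+c_jd+c_jvh+e_j(t).
\]
Therefore, for $t\in(t_0,t_1)\setminus N$, $\Psi$ is differentiable and
\begin{equation}\label{Psi}
\partial_t\Psi+\langle\nabla\Psi,F(t,\varphi,m)\rangle\le0\qquad\text{for all }\varphi\in X_\Lambda,\ m\in S(t).
\end{equation}
Where $\Psi\le K\delta$ we have $\Delta\le3\delta$, and so $\|\varphi\|\le R_0$ for some constant $R_0$. Let $L$ be a Lipschitz constant of $\Psi$ on $\R\times\{\|\varphi\|\le R_0+1\}$.

\emph{Step 2: a barrier for the exceptional times.} Put $\eta:=\delta/(2h)$ and $K':=L+3+M(2+R_0)(L+2)$. Let $E\subset(t_0,t_1)\setminus N$ be an $F_\sigma$ set of measure $h$. All its points are density points. Let $\alpha$ be the function that Theorem \ref{thm:Z} associates with $E$, and set
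\[
\ell(t):=\int_{t_0}^t\big(\eta+K'(1-k\alpha(\tau))^+\big)\,d\tau ,
\]
with $k$ so large that $\ell(t_1)\le\delta$. The integrand is bounded and approximately continuous. So $\ell$ is differentiable \emph{everywhere}, $\ell'\ge\eta$, and $\ell'\ge K'$ outside $E$.

\emph{Step 3: minimization.} Let $\Xi:=W+\Psi-\ell$ for $t\le t_1$, and $\Xi:=+\infty$ for $t>t_1$. This function is l.s.c., $\Xi\ge-\delta$, and $\Xi(t_0,\varphi_0)=W_0$. By Theorem \ref{thm:var} i), there are $(t,\varphi_1)$ and $(q_0,p_0)\in\partial\Xi(t,\varphi_1)$ with
\[
\Xi(t,\varphi_1)\le W_0+\delta,\qquad \|(q_0,p_0)\|<\min\Big\{1,\frac{\eta}{1+C(1+R_0)}\Big\}.
\]
At this point $W+\Psi\le W_0+2\delta=K\delta$. Hence $\varphi_1\in X_\Lambda$, $W\le W_0+2\delta$, $\Delta\le3\delta$ and $\|\varphi_1\|\le R_0$. If $t=t_1$, this gives \eqref{step}, with one more $\delta$ accounting for the closure in $R(t_1)$.

Suppose that $t<t_1$. Then $(q_0+\ell'(t),p_0)\in\partial(W+\Psi)(t,\varphi_1)$. If $t\in E$, we have $(q_0+\ell'(t)-\partial_t\Psi,\,p_0-\nabla\Psi)\in\partial W(t,\varphi_1)$. By \eqref{super} and \eqref{Psi}, for some $m\in S(t)$,
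\[
0\ge q_0+\ell'(t)+\langle p_0,F(t,\varphi_1,m)\rangle\ge\eta-|q_0|-C(1+R_0)\|p_0\|>0,
\]
which is absurd. If $t\notin E$, Theorem \ref{thm:var} ii) gives $(q,p)\in\partial W(t',\varphi')$ with $\|\varphi'\|\le R_0+1$, $q\ge K'-L-2$ and $\|p\|\le L+2$. By the choice of $K'$, this contradicts the first inequality in \eqref{super}, which also holds for $t'\notin J$ because $q=0$ there. Thus $t=t_1$.
\end{proof}

Fix integers $j(k)\to\infty$ with $c_{j(k)}/k\to0$. Let $W\ge0$ be l.s.c., $T_0\le s<T_1$ and $W(s,\varphi)<\infty$. Put $h:=(T_1-s)/k$ and $t_i:=s+ih$. A \emph{$k$-chain} for $W$ from $(s,\varphi)$ consists of a control $\nu^k$ and states $\varphi=\varphi_0,\dots,\varphi_k\in X_\Lambda$ that satisfy \eqref{step} on each $[t_i,t_{i+1}]$, with $j=j(k)$. Lemma \ref{lem:mv} produces chains step by step, and the multifunction $S$ may be chosen anew at each step.

\begin{proposition}[Weak invariance]\label{prop:chain}
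Let $\varphi$ be forward regular. Suppose that, along a sequence $k\to\infty$, there are $k$-chains for $W$ from $(s,\varphi)$ whose controls converge to $\nu$. Then $\nu$ has a unique trajectory $x:[s,T_1]\to X_\Lambda$ with $x(s)=\varphi$, and $W(T_1,x(T_1))\le W(s,\varphi)$.
\end{proposition}

\begin{proof}
For large $k$ we have $c_{j(k)}h\le1$. Then \eqref{step} gives $1+\|\varphi_{i+1}\|\le(1+C'h)(1+\|\varphi_i\|)$, with $C'$ independent of $k$. So the chains are uniformly bounded, and the errors in the second line of \eqref{step} add up to $O(h+c_{j(k)}h+\int_Je_{j(k)})=o(1)$. Put $y^k:=\varphi_i$ on $[t_i,t_{i+1})$ and $y^k(T_1):=\varphi_k$. These curves satisfy \eqref{approx}, and $W(T_1,y^k(T_1))\le W(s,\varphi)+2Th$. We conclude by Theorem \ref{thm:compact} and lower semi-continuity.
\end{proof}

\section{The HJB Equation}\label{sec:HJB}

We call \emph{mean} a map $G:[0,T]\times C(\bU)\to\R$ that is measurable in $t$, nondecreasing in its second variable, and satisfies $G(t,a\zeta+r)=aG(t,\zeta)+r$ for $a\ge0$ and $r\in\R$. A mean is $1$-Lipschitz in $\zeta$ and lies between $\min\zeta$ and $\max\zeta$. It defines the Hamiltonian
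\[
H_G(t,\varphi,p):=G\big(t,\langle p,F(t,\varphi,\cdot)\rangle\big).
\]
The choice $G=\min_{U(t)}\zeta$ gives the Hamiltonian $H$ of \eqref{HJB}. When $\bU=\bU_1\times\bU_2$, the choices $\min_{u_1}\max_{u_2}\zeta$ and $\max_{u_2}\min_{u_1}\zeta$ give the Isaacs Hamiltonians. The choice $\nu_t(\zeta)$ gives a linear equation.

Fix $G$ and $\Lambda$. We call $t\in(0,T)$ \emph{good} if it is a Lebesgue point of every $e_j$, and of $H_G(\cdot,\varphi,p)$ for every $(\varphi,p)\in X_\Lambda\times X$. Almost every time is good. Indeed, it is enough to impose the second condition on a countable dense set of pairs $(\varphi',p')$, since $e_j(t)\to0$ and
\begin{multline*}
|H_G(\tau,\varphi,p)-H_G(\tau,\varphi',p')|\\
\le\|p\|\big(c_j\|\varphi-\varphi'\|+e_j(\tau)\big)+C(1+\|\varphi'\|)\|p-p'\| .
\end{multline*}
Let $x$ be a trajectory of $\nu$ in $X_\Lambda$ with $x(t)=\varphi$. By \eqref{F}, as $h\downarrow0$ and uniformly in $\nu$,
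\begin{equation}\label{expand}
\begin{gathered}
\|x(t\pm h)-\varphi\|\le C(1+\|\varphi\|)h+o(h),\\
x(t\pm h)=\varphi+\int_t^{t\pm h}F(\tau,\varphi,\nu_\tau)\,d\tau+o(h)\quad\text{if $t$ is good}.
\end{gathered}
\end{equation}
In the second line, the error divided by $h$ has upper limit at most $e_j(t)$ for every $j$. The same expansions hold in $L^2$ for processes of class $\Lambda$.

\subsection{Lower semi-continuous solutions}

For $0<\Lambda<\infty$, consider the closed tubes
\[
D^\pm_\Lambda:=\{(t,\varphi):0\le t\le T,\ \varphi\in X_{\Lambda e^{\pm\kappa t}}\}.
\]
By Proposition \ref{prop:flow}, $D^+_\Lambda$ is invariant forward in time and $D^-_\Lambda$ is invariant backward in time.

\begin{definition}\label{def:lsc}
A function $W:[0,T]\times X_{\rm b}\to(-\infty,+\infty]$ is an \emph{l.s.c. solution} of \eqref{HJB} if $W(T,\cdot)=\cJ$ and, for every $\Lambda<\infty$, its restriction to $D^+_\Lambda$ is a supersolution and its restriction to $D^-_\Lambda$ is a backward supersolution for $H$.
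\end{definition}

For divergence-free dynamics, both tubes equal $[0,T]\times X_\Lambda$. The two conditions then say that all subgradients of the restriction satisfy $q+H(t,\varphi,p)=0$ outside a null set of times, and $|q|\le M(1+\|\varphi\|)\|p\|$ at all times.

\begin{theorem}\label{thm:lsc}
Assume {\bf (H)} and {\bf (BV)} or, more generally, {\bf (H)} and {\bf (U)}. Then $V$ is the unique l.s.c. solution of \eqref{HJB}. If $\kappa=0$, the same characterization holds on each single set $[0,T]\times X_\Lambda$, $\Lambda<\infty$.
\end{theorem}

\begin{proof}
Both tubes lie in $[0,T]\times X_{\Lambda e^{\kappa T}}$, and we apply the previous results in this set.

\emph{$V$ is a solution.} Let $(q,p)$ be a subgradient of $V|_{D^+_\Lambda}$ at $(t,\varphi)$. If $t=T$, then $q\le0$, because the extension is constant for later times. If $t<T$, an optimal trajectory $x$ stays in $D^+_\Lambda$ and $V$ is constant along it. So
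\[
qh+\langle p,x(t+h)-\varphi\rangle\le o(h).
\]
By \eqref{expand}, $q\le C(1+\|\varphi\|)\|p\|$. At a good time we also get $qh+\int_t^{t+h}H(\tau,\varphi,p)\,d\tau\le o(h)$. This proves \eqref{super}.

Now let $(q,p)$ be a subgradient of $V|_{D^-_\Lambda}$ at $(t,\varphi)$. If $t=0$, then $q\ge0$. If $t>0$, choose a measurable $u(\tau)\in U(\tau)$ that attains $H(\tau,\varphi,p)$, and let $x$ be its trajectory through $(t,\varphi)$. Before time $t$ it stays in $D^-_\Lambda$, and $V(t-h,x(t-h))\le V(t,\varphi)$. So
\[
-qh+\langle p,x(t-h)-\varphi\rangle\le o(h),
\]
and \eqref{expand} gives \eqref{sub}.

\emph{Uniqueness.} Let $W$ be a solution, $s<T$ and $\varphi\in X_{\rm b}$. Suppose that $W(s,\varphi)<\infty$, and take $\Lambda$ with $(s,\varphi)\in D^+_\Lambda$. We have $H=H^S$ for $S(t):=\{m\in\cP:m(U(t))=1\}$. Lemma \ref{lem:mv} gives $k$-chains for $e^W|_{D^+_\Lambda}$ with controls in $\Rad$. A subsequence of these controls converges to some $\nu\in\Rad$. By Proposition \ref{prop:chain},
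\[
V(s,\varphi)\le\cJ(x_{s,\varphi,\nu}(T))\le W(s,\varphi).
\]

Conversely, let $\nu\in\Rad$ and $x:=x_{s,\varphi,\nu}$, with $\cJ(x(T))<\infty$. Take $\Lambda$ with $(T,x(T))\in D^-_\Lambda$. Since $H(t,\psi,p)\le\langle p,F(t,\psi,\nu_t)\rangle$ for a.e. $t$, reversing time turns $e^W|_{D^-_\Lambda}$ into a supersolution for the reversed dynamics, with $S$ reduced to the single control $\nu$. Apply Lemma \ref{lem:mv} and Proposition \ref{prop:chain} backward, from $(T,x(T))$ to time $s$. The resulting trajectory is $x$, by uniqueness. Hence $W(s,\varphi)\le\cJ(x(T))$, and so $W\le V$.

If $\kappa=0$, all these arguments take place in one set $X_\Lambda$.
\end{proof}

\subsection{Comparison principle for nonconvex Hamiltonians}

For a mean $G$ and $\zeta\in C(\bU)$, put
\[
S^\pm_\zeta(t):=\{m\in\cP:\ \pm(m(\zeta)-G(t,\zeta))\ge0\}.
\]
These multifunctions are measurable, with nonempty closed convex values. For every $\xi\in C(\bU)$,
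\begin{equation}\label{minimax}
\min_{m\in S^+_\zeta(t)}m(\xi)\le G(t,\xi)\le\max_{m\in S^-_\zeta(t)}m(\xi).
\end{equation}
Indeed, by the minimax theorem the left side equals
\[
\sup_{a\ge0}\big[\min_\bU(\xi-a\zeta)+aG(t,\zeta)\big].
\]
Each term is at most $G(t,\xi)$, because $\xi\ge a\zeta+\min(\xi-a\zeta)$. The other inequality follows by applying this to the mean $\zeta\mapsto-G(t,-\zeta)$.

\begin{theorem}[Comparison]\label{thm:comp}
In setting (a) or (b), let $W$ be a supersolution and $Z$ a subsolution for $H_G$ on $[T_0,T_1]\times X_\Lambda$, with $Z(T_1,\cdot)\le W(T_1,\cdot)$. Then $Z(s,\varphi)\le W(s,\varphi)$ for every $s\in[T_0,T_1]$ and every forward regular $\varphi$. In particular, $Z\le W$ everywhere if $\Lambda<\infty$ and {\bf (H)} holds together with {\bf (BV)} or {\bf (U$_+$)}.
\end{theorem}

\begin{proof}
We may suppose that $s<T_1$ and that $W(s,\varphi)$ and $Z(s,\varphi)$ are finite. The function $-Z$ is a supersolution for $-H_G(t,\varphi,-p)$. So, by \eqref{minimax}, for \emph{every} $\zeta\in C(\bU)$ the function $e^W$ is a supersolution for $H^{S^+_\zeta}$, and $e^{-Z}$ is a supersolution for $H^{S^-_\zeta}$.

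Let $(\zeta_l)_{l\ge1}$ be dense in the unit ball of $C(\bU)$. The map $\iota(u):=(2^{-l}\zeta_l(u))_l$ is continuous from $\bU$ to the unit ball of $\ell^2$. We construct at the same time two $k$-chains from $(s,\varphi)$: one for $e^W$, with control $\nu^{k,+}$, and one for $e^{-Z}$, with control $\nu^{k,-}$. Put
\[
z(t):=\int_s^t\big(\nu^{k,-}_\tau(\iota)-\nu^{k,+}_\tau(\iota)\big)\,d\tau\in\ell^2 .
\]
Once both chains are defined up to $t_i$, let $\zeta(u):=\langle z(t_i),\iota(u)\rangle_{\ell^2}$. On $[t_i,t_{i+1}]$, apply Lemma \ref{lem:mv} with $S^+_\zeta$ to the first chain and with $S^-_\zeta$ to the second. Then $\nu^{k,-}_\tau(\zeta)\le G(\tau,\zeta)\le\nu^{k,+}_\tau(\zeta)$, and therefore
\[
\langle z(t_i),z(t_{i+1})-z(t_i)\rangle_{\ell^2}\le0,\qquad |z(t_{i+1})|^2\le|z(t_i)|^2+4h^2 .
\]
It follows that $\sup_t|z(t)|\le2\sqrt{Th}+2h$.

Pass to a subsequence along which $\nu^{k,\pm}\to\nu^\pm$. Then $\int_s^t(\nu^-_\tau(\zeta_l)-\nu^+_\tau(\zeta_l))\,d\tau=0$ for all $t$ and $l$, so $\nu^+=\nu^-$ on $[s,T_1]$. Proposition \ref{prop:chain} thus yields the same trajectory $x$ for both chains, and
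\[
Z(s,\varphi)\le Z(T_1,x(T_1))\le W(T_1,x(T_1))\le W(s,\varphi).
\]
The last assertion follows from Proposition \ref{prop:flow}.
\end{proof}

\begin{theorem}\label{thm:exist}
Assume {\bf (H)} and {\bf (U)}. Let $G$ be a mean, and let $\cJ:X_{\rm b}\to\R$ be continuous on each $X_\Lambda$, $\Lambda<\infty$. There is a unique function $V_G$ on $[0,T]\times X_{\rm b}$ with $V_G(T,\cdot)=\cJ$ whose restriction to each $D^+_\Lambda$ is continuous and is both a subsolution and a supersolution for $H_G$.
\end{theorem}

\begin{proof}
Uniqueness follows from Theorem \ref{thm:comp}. For existence we use a game, as in \cite{ES}. A \emph{strategy} on $[s,T]$ is a nonanticipative map $\alpha$ that assigns to each measurable $\zeta:[s,T]\to C(\bU)$ a relaxed control with $\alpha[\zeta]_\tau\in S^+_{\zeta(\tau)}(\tau)$ a.e. We claim that, for every bounded measurable $\xi:[s,T]\to C(\bU)$,
\begin{equation}\label{onestep}
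\inf_\alpha\sup_\zeta\int_s^{s+h}\alpha[\zeta]_\tau(\xi(\tau))\,d\tau=\int_s^{s+h}G(\tau,\xi(\tau))\,d\tau .
\end{equation}
The choice $\zeta=\xi$ gives ``$\ge$''. For ``$\le$'', modify $G$ and $\xi$ on a null set of times so that they are Borel. By \eqref{minimax}, the sets $\{m\in S^+_\zeta(\tau):m(\xi(\tau))\le G(\tau,\xi(\tau))\}$ are nonempty. They are the compact sections of a Borel set, so they have a Borel selection in $(\tau,\zeta)$ \cite[Theorem 18.18]{Ke}. This selection defines a strategy and proves the claim.

Define
\[
V_G(s,\varphi):=\inf_\alpha\sup_\zeta\cJ(x_{s,\varphi,\alpha[\zeta]}(T)).
\]
By Theorem \ref{thm:DPP} and the compactness of $\cR$, this function is finite and continuous on each $[0,T]\times X_\Lambda$. It satisfies
\[
V_G(t,\varphi)=\inf_\alpha\sup_\zeta V_G\big(t+h,x_{t,\varphi,\alpha[\zeta]}(t+h)\big).
\]
Indeed, ``$\le$'' is obtained by following $\alpha$ up to $t+h$, and then an $\eps$-optimal strategy for the state reached. For ``$\ge$'', note that a strategy on $[t,T]$ induces one on $[t+h,T]$ once $\zeta|_{[t,t+h]}$ is fixed.

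All these trajectories stay in $D^+_\Lambda$ if $(t,\varphi)$ is in it. For a subgradient $(q,p)$ at a time $t<T$, we obtain
\[
qh+\inf_\alpha\sup_\zeta\langle p,x_{t,\varphi,\alpha[\zeta]}(t+h)-\varphi\rangle\le o(h).
\]
For a supergradient, the left side is at least $-o(h)$. Now \eqref{expand}, and \eqref{onestep} with $\xi(\tau)=\langle p,F(\tau,\varphi,\cdot)\rangle$, give \eqref{super} and \eqref{sub} respectively. At $t=T$ the finite speed inequalities follow from the constant extension.
\end{proof}

\subsection{Equivalence with uniqueness for the continuity equation}

\begin{theorem}\label{thm:iff}
Under {\bf (H)}, the following are equivalent:
\begin{itemize}
\item[i)] property {\bf (U$_+$)};
\item[ii)] for every mean $G$, every $\Lambda<\infty$ and every $J=[T_0,T_1]\subset[0,T]$, a bounded subsolution $Z$ and a bounded supersolution $W$ for $H_G$ on $D^+_\Lambda\cap(J\times X)$ satisfy $Z\le W$, provided that $Z(T_1,\cdot)\le W(T_1,\cdot)$.
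\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:comp} shows that i) implies ii). Suppose that i) fails. Then, for some $\nu$ and $J$, there are bounded solutions $\rho^1,\rho^2$ that agree at $T_0$ and differ at $T_1$. Their $\Theta$-marginal is constant in time. After multiplication by a small constant, it equals $a(\theta)\pi$ with $a\le1$. By {\bf (H)}(v) and Proposition \ref{prop:flow} iii), there is a process for $\nu$ on $J$ of some finite class; let $\bar\rho_t$ be its laws. Adding $(1-a(\theta))\bar\rho_t$ to both solutions, we may assume that they have $\Theta$-marginal $\pi$ and are bounded by $\Lambda\lambda$. By Theorem \ref{thm:sup}, applied in $\R^{n+1}$ to the field $(b^\nu,0)$, each $\rho^i$ is the family of laws of a process of class $\Lambda$.

Let $G(t,\zeta):=\nu_t(\zeta)$. On $D:=D^+_\Lambda\cap(J\times X)$ define
\[
E^i:=\{(t,\varphi):\law(\varphi,\theta)=\rho^i_t\},\qquad W:=1-\mathbf 1_{E^1},\qquad Z:=\mathbf 1_{E^2}.
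\]
The sets $E^i$ are closed subsets of $D$. They are disjoint at time $T_1$, so $Z(T_1,\cdot)\le W(T_1,\cdot)$. By Lemma \ref{lem:couple} they have a common point at time $T_0$, and there $Z=1>0=W$. To contradict ii), it remains to show that $W$ is a supersolution. As $H_G$ is linear in $p$, the same argument applied to $1-Z$ then shows that $Z$ is a subsolution.

Let $(t,\varphi)\in D$ with $t<T_1$. Choose a process on $[t,T_1]$ with $\law(\gamma(t),\vartheta)=\law(\varphi,\theta)$. We take the process of $\rho^1$ if $(t,\varphi)\in E^1$, and the one from Proposition \ref{prop:flow} iii) otherwise. Lemma \ref{lem:couple} gives $\varphi_h,\psi_h\in X$ with
\[
\|\varphi_h-\varphi\|\le h^2,\qquad\law(\varphi_h,\psi_h,\theta)=\law(\gamma(t),\gamma(t+h),\vartheta).
\]
In both cases, $(t+h,\psi_h)\in D$ and $W(t+h,\psi_h)\le W(t,\varphi)$. The errors in \eqref{expand} depend only on this joint law. By \eqref{F}, replacing $\varphi_h$ with $\varphi$ changes the first by $O(h^2)$ and, at a good time, the second by $o(h)$. Hence \eqref{expand} holds with $\psi_h$ in place of $x(t+h)$. Every $(q,p)\in\partial W(t,\varphi)$ satisfies $qh+\langle p,\psi_h-\varphi\rangle\le o(h)$, and \eqref{super} follows. At $t=T_1$ we have $q\le0$.
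\end{proof}

\begin{remark}
There is an autonomous, compactly supported, divergence-free field in the plane, of class $C^{0,\alpha}$ for all $\alpha<1$, whose continuity equation has a nonzero solution $w\in L^\infty$ with zero initial datum \cite{ABC1,ABC2}. Let $B$ be an open ball containing its support. The densities $\mathbf 1_B$ and $\mathbf 1_B+\eps w$ violate {\bf (U$_+$)}. So the comparison principle fails for this field, and {\bf (BV)} cannot be replaced by H\"older continuity. Theorem \ref{thm:iff} concerns the whole class of means; it does not say that {\bf (U$_+$)} is necessary for one given Hamiltonian.
\end{remark}

\subsection{Solutions on the whole space}

When $f$ is continuous in $x$, the equation makes sense at every state. Let $X_{\rm ac}:=\{\varphi\in X:\law(\varphi,\theta)\ll\lambda\}$. A \emph{solution on $X$} is an l.s.c. function $W:[0,T]\times X\to(-\infty,+\infty]$, with $W(T,\cdot)=\cJ$, that is both a supersolution and a backward supersolution for $H$.

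\begin{theorem}\label{thm:whole}
Assume {\bf (H)}(i)--(ii), and let $\cJ:X\to(-\infty,+\infty]$ be l.s.c.
\begin{itemize}
\item[i)] If $f_1=0$, then \eqref{V} defines $V$ on $[0,T]\times X$, and $V$ is the unique solution on $X$.
\item[ii)] Assume {\bf (H)}(iii)--(v) with $Y=L^2(\pi;C_0(\R^n;\R^n))$. Suppose that, for some $n<p<\infty$, $\|D_xf_1(t,\cdot,u,\theta)\|_{L^p}\le c$ for all $(t,u)$ and $\pi$-a.e. $\theta$. Then \eqref{V} defines $V$ on $[0,T]\times X_{\rm ac}$, and every solution on $X$ equals $V$ on this set. A solution on $X$ exists if $\cJ$ is real-valued, continuous and bounded below.
\end{itemize}
\end{theorem}

\begin{proof}
We work in setting (b).

i) Trajectories exist by Picard's Theorem, and every state is forward and backward regular by Gr\"onwall's Lemma. The proofs of Theorems \ref{thm:DPP} and \ref{thm:lsc} apply with $\Lambda=\infty$, both tubes being $[0,T]\times X$.

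ii) Fix $\nu$ and $s$. For $\pi$-a.e. $\theta$, let $\mathbf X$ be the flow of $b:=b^\nu(\cdot,\cdot,\theta)$ from time $s$, given by Theorem \ref{thm:Am}. We recall from \cite{CC} why $\mathbf X(\cdot,x)$ is the only integral curve through $(s,x)$, for a.e. $x$. Take $n<r<p$ and let $\mathcal M$ be the maximal operator. Morrey's inequality gives, for all $x$ and $y$,
\[
|b(t,x)-b(t,y)|\le\big(c+k(t,x)\big)|x-y|,\qquad k:=C(n,r)\big(\mathcal M|D_xb_1^\nu|^r\big)^{1/r}.
\]
The function $k(t,\cdot)$ is bounded in $L^p$. Hence $\int_0^Tk(t,\mathbf X(t,x))\,dt<\infty$ for a.e. $x$, and Gr\"onwall's Lemma proves the claim.

Conditioning on the parameter, we conclude that every $\varphi\in X_{\rm ac}$ is forward and backward regular, and that trajectories through it stay in $X_{\rm ac}$. These trajectories exist by Theorem \ref{thm:compact}, applied to the mollified flows as in Proposition \ref{prop:flow}. The same theorem gives optimal controls, and the monotonicity of $V$ follows as before. The uniqueness part of the proof of Theorem \ref{thm:lsc} uses regularity only at $\varphi$ and at $x(T)$. It therefore shows that $W=V$ on $[0,T]\times X_{\rm ac}$.

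For existence, note that $X_{\rm ac}$ is dense: it contains $\varphi+\eps\psi$ whenever $\varphi$ is simple, $\psi\in X_{\rm b}$ and $\eps>0$. Let $W$ be the l.s.c. envelope of $V$ on $[0,T]\times X$. It is bounded below, and $W(T,\cdot)=\cJ$ by continuity of $\cJ$. Given $(t,\varphi)$ with $W(t,\varphi)<\infty$ and a small $h>0$, choose $(t',\varphi')\in[0,T]\times X_{\rm ac}$ within distance $h^2$ of it, with $V(t',\varphi')\le W(t,\varphi)+h^2$. Repeat the first part of the proof of Theorem \ref{thm:lsc} with trajectories through $(t',\varphi')$. They satisfy \eqref{expand} and $W(t\pm h,x(t\pm h))\le W(t,\varphi)+h^2$. This gives \eqref{super} and \eqref{sub}.
\end{proof}

For $p<n$, integral curves of a divergence-free $W^{1,p}$ field may be non-unique on a set of initial points of positive measure \cite{BCD}. This is the reason for the tubes in Definition \ref{def:lsc}.

\section{Counterexamples}\label{sec:ex}

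In both examples $\Omega$ is a single point, so that $X=\R^n$ and \eqref{HJB} is the classical equation.

\begin{example}[Uniqueness fails without uncertainty]\label{ex:det}
Let $n=2$, $T=2$ and $0<\alpha<1$, and let $U(t)=\bU$ be the closed unit disc. Put $\Sigma(x):=x_2|x|^\alpha\chi(x)$, where $\chi$ is a smooth cut-off equal to $1$ on a large ball $B$, and let $b:=(\partial_2\Sigma,-\partial_1\Sigma)$. Define $f:=u$ for $t<1$ and $f:=b(x)$ for $t\ge1$, and let $g(x):=\min\{1,|x|\}$. The field $b$ is continuous, compactly supported and divergence free, and it lies in $W^{1,p}$ for $p<2/(1-\alpha)$. So $f$ satisfies the conditions on the dynamics in Theorems \ref{thm:lsc} and \ref{thm:whole} ii).

The axis $\{x_2=0\}$ is invariant, $b$ is smooth outside the origin, and $\Sigma$ is constant along integral curves. Hence an integral curve through a point off the axis never meets the axis. Let $\Gamma_1$ be the set of all integral curves on $[1,2]$, and let $\Gamma_2$ be the uniform closure of the set of those that avoid the axis. By the Arzel\`a-Ascoli Theorem, each family has a curve through every point, and the functions
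\[
W_i(t,x):=\begin{cases}\min\{g(\gamma(2)):\gamma\in\Gamma_i,\ \gamma(t)=x\},&t\ge1,\\ \min\{W_i(1,y):|y-x|\le1-t\},&t\le1,\end{cases}
\]
are bounded and l.s.c., with $W_i(2,\cdot)=g$. Starting from any $(t,x)$, $W_i$ does not exceed $W_i(t,x)$ forward along a minimizing curve. The same is true backward: along the minimizing curve if $t>1$, and along every line with velocity in $\bU$ if $t\le1$. As in the proof of Theorem \ref{thm:lsc}, both functions satisfy \eqref{super} and \eqref{sub}, with $N=\{0,1,2\}$.

In $B$, the first component of $b$ is at least $|x|^\alpha$. So $\operatorname{sign}(x_1)|x_1|^{1-\alpha}$ increases at rate at least $1-\alpha$ along curves in $B$ that avoid the axis. If $B$ is large, curves that start near the origin stay in $B$ for a unit of time. It follows that $W_2(1,0)\ge(1-\alpha)^{1/(1-\alpha)}$, and hence $W_2>0$ near $(1,0)$. On the other hand, the constant curve $0$ belongs to $\Gamma_1$, so $W_1=0$ on the cone $|x|\le1-t$. The two solutions differ on a nonempty open set.
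\end{example}

\begin{example}[Proximal subgradients do not suffice]\label{ex:prox}
Let $n=1$, $T=1$, $f=0$ and $g=\arctan$. Then $V(t,x)=\arctan x$, and all hypotheses of \cite[Theorem 4.13]{APS} hold. Consider the closed set
\[
A:=[0,1]\setminus\bigcup_{k\ge4}\ \bigcup_{0\le i<2^k}\big(i2^{-k},\,i2^{-k}+2^{-3k/2}\big).
\]
Its measure is at least $1-\sum_{k\ge4}2^{-k/2}>0$. Put $w(t):=-|A\cap[t,1]|$ and $W(t,x):=\arctan(x+w(t))$. This function is bounded and Lipschitz, equals $g$ at $t=1$, and differs from $V$. All its subgradients satisfy $|q|\le|p|$, and $q=0$ if $t\notin A$.

Let $t$ be a density point of $A$. Then $w'(t)=1$, while for $h=2^{1-k}$ and large $k$,
\[
w(t+h)-w(t)-h=-|(t,t+h)\setminus A|\le-(h/2)^{3/2}.
\]
So $w$ has no proximal subgradient at $t$, and $W$ has none at any point $(t,x)$. Thus, for almost every $t$, all proximal subgradients of $W$ satisfy $q+H=0$.
\end{example}

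\appendix

\section{Quoted results and a coupling lemma}

\begin{theorem}[\cite{Am}; see also \cite{DL,AC}]\label{thm:Am}
Let $b\in L^1(J;BV_{\rm loc}(\R^n;\R^n))$, with $|\dv b|\le\kappa$ and $|b|/(1+|x|)\in L^1(J;L^1)+L^1(J;L^\infty)$. The Cauchy problem for $\partial_t\rho+\dv(b\rho)=0$ has at most one solution in $L^\infty(J;L^1\cap L^\infty)$. For each $s\in J$ there is a measurable map $\mathbf X$ such that $\mathbf X(\cdot,x)$ is an integral curve through $(s,x)$ for a.e. $x$, and $\mathbf X(t,\cdot)_\#\mathcal L^n\le e^{\kappa|t-s|}\mathcal L^n$.
\end{theorem}

\begin{theorem}[Superposition {\cite[Theorem 8.2.1]{AGS}}]\label{thm:sup}
Let $(\rho_t)_{t\in J}$ be a narrowly continuous family of probability measures on $\R^d$. Suppose that it solves the continuity equation of a Borel field $b$, with $\int_J\int|b|^2d\rho_t\,dt<\infty$. Then there is a random integral curve of $b$ whose law at each time $t$ is $\rho_t$.
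\end{theorem}

\begin{theorem}[Zahorski; see {\cite[Chapter 2]{Br}}]\label{thm:Z}
Let $E\subset\R$ be an $F_\sigma$ set, all of whose points are density points of $E$. There is an approximately continuous function $\alpha:\R\to[0,1]$ with $\{\alpha>0\}=E$.
\end{theorem}

\begin{theorem}[{\cite[Theorems 2.28 and 2.33]{Mo}}]\label{thm:var}
Let $\Xi$ be a proper l.s.c. function on a Hilbert space, and let $\eps>0$.
\begin{itemize}
\item[i)] If $\Xi$ is bounded below, there are $z$ and $\xi\in\partial\Xi(z)$ with $\Xi(z)\le\inf\Xi+\eps$ and $\|\xi\|<\eps$.
\item[ii)] If $\Psi$ is $L$-Lipschitz near $z$ and $\xi\in\partial(\Xi+\Psi)(z)$, there are $z'$ and $\xi'\in\partial\Xi(z')$ with $\|z'-z\|\le\eps$ and $\|\xi'-\xi\|\le L+\eps$.
\end{itemize}
\end{theorem}

\begin{lemma}\label{lem:couple}
Let $\varphi\in X_{\rm b}$ and $\eps>0$. Let $(\xi,\xi',\vartheta)$ be a square integrable random triple in $\R^n\times\R^n\times\Theta$ with $\law(\xi,\vartheta)=\law(\varphi,\theta)$. There are $\tilde\varphi,\psi\in X$ with $\|\tilde\varphi-\varphi\|\le\eps$ and $\law(\tilde\varphi,\psi,\theta)=\law(\xi,\xi',\vartheta)$. In particular, if $X_{\rm b}\neq\emptyset$, every probability measure on $\R^n\times\Theta$ with finite second moment and $\Theta$-marginal $\pi$ is the law of $(\psi,\theta)$ for some $\psi\in X$.
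\end{lemma}

\begin{proof}
Divide $\R^n$ into cubes of diameter $\eps$, and let $Q(x)$ be the cube containing $x$. Put $A:=(Q(\varphi),\theta)$. Conditionally on $A$, the first coordinate of $\varphi$ has a density. Evaluating its conditional distribution function at that coordinate gives a variable $\Upsilon$ that is uniform on $[0,1]$ and independent of $A$. There is a measurable map $\Gamma$ such that $\Gamma(a,\cdot)$ sends the uniform law to the conditional law of $(\xi,\xi')$ given $(Q(\xi),\vartheta)=a$ \cite[Lemma 3.22]{Ka}. Set $(\tilde\varphi,\psi):=\Gamma(A,\Upsilon)$. Then $(\tilde\varphi,\psi,Q(\varphi),\theta)$ has the law of $(\xi,\xi',Q(\xi),\vartheta)$. In particular $Q(\tilde\varphi)=Q(\varphi)$ almost surely, which gives the first assertion. For the second, take $\xi$ and $\xi'$ conditionally independent given $\vartheta$.
\end{proof}

\end{document}
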